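# Negative Weights and the Limits of Optimal Causal Annotation

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Nwankwo, Goldkind and Zhou choose which outcomes to annotate by minimizing the variance of a weighted treatment effect estimator. Their optimal label cost relies on the weights being nonnegative. We ask how accurate an estimator can be without negative weights, how much negative weight greater accuracy requires, and what that costs in labels.

**Methodology/results:** There are $n$ records, $m$ labels, binary outcomes, strict overlap, and covariates on the $d$-dimensional torus. Each arm has an unknown $\alpha$-Hölder covariate density and a $\beta$-Hölder outcome regression. Let $s=\alpha+\beta$. Among procedures that are monotone in every outcome, the minimax mean squared error has order $m^{-1}+n^{-2s/d}$ for all $\alpha,\beta,d$. For $s<d/2$ and integers $r\ge2$, let $\gamma_r=2sr/\{2s+(r-1)d\}$. Any estimator, linear or not, with mean squared error at most $n^{-\gamma}$ for some $\gamma>\gamma_{r+1}$ needs total negative weight at least $1/(r-1)$, asymptotically and in the worst case. This amount suffices if $\alpha\ge\beta$ and $\gamma<\min\{\gamma_r,2(2\alpha+\beta)/d\}$. Where both statements apply, we also find the exact local minimax risk over all adaptive designs with $n^\gamma$ labels. When the arms have equal outcome variances, it is $\{r/(r-1)\}^2$ times the oracle risk.

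**Managerial implications:** Under rough confounding, requiring nonnegative weights puts a floor on the error that more labels cannot remove. Passing that floor can take four times the labels that the oracle formula predicts.

## 1. Introduction

Service records often contain covariates and treatment, while the outcome is buried in text that an expert must read. Nwankwo et al. (2025) ask which records the expert should read. They annotate with probability proportional to $\sigma_z(x)/e_z(x)$, the outcome standard deviation divided by the propensity score. When the $m$ labels cover a small fraction of the $n$ records, the leading term of their variance is

$$
m^{-1}\big(\mathrm E[\sigma_0(X)+\sigma_1(X)]\big)^2. \tag{1}
$$

Their guarantee assumes a fixed labeling fraction and product-rate conditions on the nuisance estimates. But the propensity score is absent from (1), and it can be learned from all $n$ records. One might therefore expect (1) to be attainable whenever labeling every record would give an error much smaller than $1/m$. We show that this is false. The obstruction is the sign of the weights.

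To see why, suppose the density of treated records and their mean outcome oscillate together, on a scale finer than the spacing between records. An isolated treated record is slightly more likely to lie on a crest of that density, so its outcome is biased. In a tight group of $K$ treated records, the bias is $K$ times as large. The control records, whose treated outcomes we must impute, correspond to $K=0$. Treated outcomes are available only for $K\ge1$, so an accurate estimator has to extrapolate. If $r$ is the largest group size in ample supply, linear extrapolation gives weight $r/(r-1)$ to $K=1$ and weight $-1/(r-1)$ to $K=r$.

We prove three results based on this picture.

1. Theorem 1 gives the minimax rate among monotone procedures for every smoothness, dimension and budget. Nonnegative balancing weights attain it.
2. Theorem 2 shows that every polynomially faster estimator needs the negative weight $1/(r-1)$. This amount suffices when the densities are at least as smooth as the regressions, under an explicit restriction on the target rate.
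3. Theorem 3 turns the negative weight into the exact label cost under the same conditions. It covers all sequential designs and all estimators.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 constructs the weights and the annotation design. Section 5 states the matching lower bounds. All proofs are in the appendices.

## 2. Related work

**Annotation design.** The closest work is Nwankwo et al. (2025), which builds on the two-batch design of Hahn et al. (2011) and on Zrnic and Candès (2024). Chae et al. (2026) extend it to sequential decisions. Armstrong (2022) proves efficiency bounds over adaptive experiments. Gao et al. (2026) attain the oracle annotation variance for a mean, within a class of history-dependent designs. Kallus and Mao (2024) and Zhang et al. (2023) allow a vanishing labeling fraction that the analyst does not choose. We study budgets at which the first-order bound underlying this literature cannot be attained. Wen et al. (2024) label close treated–control pairs, for the different goal of predicting individual effects.

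**Low smoothness.** With all outcomes observed and $s<d/2$, Robins et al. (2009) prove the mean squared error lower bound $n^{-4s/(2s+d)}$. Robins et al. (2017) attain it with higher-order influence functions, under a smoothness condition on the design density. Those results concern unrestricted estimators and determine rates. We use their correlated bump priors and their idea of truncating a correction across pairs of scales. We also use multiple sample splitting (Newey and Robins 2018), the smoothing effect of convolution on bias (Giné and Nickl 2008), and Poisson moment matching (as in Wu and Yang 2019).

**Signs of weights.** Matching (Abadie and Imbens 2006) and stable balancing weights (Zubizarreta 2015) are nonnegative. Regression and augmentation can imply negative weights (Chattopadhyay and Zubizarreta 2023, Bruns-Smith et al. 2025). Chen and Feng (2026) prove a limit of nonnegative reweighting in transfer classification. The link between optimal design and the $\ell_1$ norm of the weights goes back to Elfving (1952). We know of no published minimax rate for monotone treatment effect estimators, or exact value for the negative weight that a faster rate requires.

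## 3. Problem setup

The records $(X_i,Z_i,Y_i)$, $i\le n$, are i.i.d. from $P$. Here $Z,Y\in\{0,1\}$, and $X$ lies in $\mathbb T^d$, the unit cube with periodic boundary. Let $f_z$ be the joint density of $(X,Z=z)$, and write

$$
f=f_0+f_1,\quad e_z=f_z/f,\quad \mu_z(x)=\mathrm E[Y\mid X=x,Z=z],\quad \sigma_z^2=\mu_z(1-\mu_z).
$$

The target is $\tau=\int(\mu_1-\mu_0)f$. It is the average treatment effect under consistency and treatment ignorability.

The Hölder norm $\|\cdot\|_{C^a}$ controls the derivatives of order less than $a$, and the Hölder constant of order $a-\lceil a\rceil+1$ of the highest ones. Fix $\alpha,\beta>0$ and $L>2$, and put $s=\alpha+\beta$.

**Assumption 1 (Smoothness and overlap).** $P$ belongs to the class $\mathcal P$ defined by $\|f_z\|_{C^\alpha}\le L$, $f_z\ge1/L$ and $\|\mu_z\|_{C^\beta}\le L$ for $z=0,1$.

A law $P^\circ$ is *interior* if these inequalities are strict and $0<\mu_z^\circ<1$. Its neighborhood $\mathcal P_\varepsilon$ consists of the laws in $\mathcal P$ whose $f_z,\mu_z$ are uniformly within $\varepsilon$ of $f_z^\circ,\mu_z^\circ$.

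**Annotation procedures.** A procedure sees every $(X_i,Z_i)$ and an independent random seed. It reveals outcomes one at a time, using everything seen so far, then stops and reports $\hat\tau$. It has *budget* $m$ if its expected number of labels is at most $m$ under every $P\in\mathcal P$. Write $\mathrm{MSE}_P=\mathrm E_P(\hat\tau-\tau)^2$.

**Implied weights.** Let $\bar\tau$ be the average of $\hat\tau$ over the seed, viewed as a function of the complete data. Define

$$
\omega_i=(2Z_i-1)\big(\bar\tau|_{Y_i=1}-\bar\tau|_{Y_i=0}\big),\qquad
\mathrm{Neg}_P=\mathrm E_P\sum_i\max(-\omega_i,0).
$$

For a weighting estimator $\sum_i(2Z_i-1)w_iY_i$ with weights determined by the covariates and treatments, $\omega_i=w_i$. In general, $\omega_i$ also includes the effect of $Y_i$ on fitted models and on later annotation decisions.

A procedure is *monotone* if every $\omega_i$ is nonnegative. Thus improving a treated outcome, or worsening a control outcome, never lowers $\bar\tau$.

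## 4. Method

### From weights to annotation probabilities

Define

$$
V_P(\nu)=\Big(\sum_{z}\mathrm E\big[\sigma_z(X)\{1+2\nu\,e_{1-z}(X)\}\big]\Big)^2 .
$$

The oracle risk (1) is $V_P(0)/m$. The argument $\nu$ will be the total negative weight.

Consider weights $w_i$ computed from the covariates, treatments and seed. We call them *$(b_n,\nu)$-balancing* if, uniformly over $P\in\mathcal P$, both arms, and $\|g\|_{C^\beta}\le1$,

$$
\mathrm E\Big(\sum_{i:Z_i=z}w_ig(X_i)-\int gf\Big)^2+\mathrm E\sum_iw_i^2\le b_n, \tag{2}
$$

$$
\mathrm E\sum_{i:Z_i=z}|w_i|\,g(X_i)\le\int g\,(f+2\nu f_{1-z})+o(1)\quad\text{whenever }g\ge0. \tag{3}
$$

Given such weights and a small $\zeta>0$, annotate in two batches.

- **Batch 1.** Label $\lfloor\sqrt m\rfloor$ records and form histogram estimates of $\mu_z$ and $f_z$. Project them in $L^2$ so that $0\le\hat\mu_z\le1$, $\|\hat\mu_z\|_{C^\beta}\le L$ and $1/L\le\hat f_z\le L$. Put
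$$\hat\sigma_z=\{\hat\mu_z(1-\hat\mu_z)+\zeta\}^{1/2},\qquad \hat T=\sum_z\int\hat\sigma_z(\hat f_0+\hat f_1+2\nu\hat f_{1-z}).$$
- **Batch 2.** Compute the weights on the remaining $n'$ records. Draw independent annotation indicators $R_i$ with probabilities $\pi_i=\min\{1,(1-\zeta)m|w_i|\hat\sigma_{Z_i}(X_i)/\hat T\}$.

With sums over batch 2 and the convention $0/0=0$, report

$$
\hat\tau=\frac1{n'}\sum_i(\hat\mu_1-\hat\mu_0)(X_i)+\sum_i(2Z_i-1)\frac{w_iR_i}{\pi_i}\{Y_i-\hat\mu_{Z_i}(X_i)\}.
$$

**Proposition 1 (Label cost of weights).** Let $m=n^\gamma$ with $0<\gamma<1$, and let the weights be $(o(n^{-\gamma}),\nu)$-balancing. If $\zeta\to0$ slowly enough, the procedure has budget $m$ for large $n$, and $m\,\mathrm{MSE}_P\le V_P(\nu)+o(1)$ uniformly over $\mathcal P$.

### Nonnegative weights

Let $N=n/2$ and keep a $\mathrm{Poisson}(N)$ number of records. Set all weights to zero if that number exceeds $n$.

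Fix an arm $z$. Call a cube $Q=y+[0,t)^d$ *feasible* if some nonnegative weights on its arm-$z$ records satisfy

$$
\sum_{X_i\in Q,\,Z_i=z}w_i\,q(X_i-y)=\frac1N\sum_{X_i\in Q}q(X_i-y)\quad\text{for all polynomials }q\text{ of degree}\le\lceil s\rceil. \tag{4}
$$

1. Start from the root cube $U+[0,1)^d$. If it is infeasible, use zero weights.
2. Split a cube into its $2^d$ dyadic children whenever all of them are feasible and have volume at least $1/N$.
3. In each final cube, use the nonnegative solution of (4) with least Euclidean norm.
4. Average the resulting weights over the shift $U\in\mathbb T^d$.

Local balance exploits the smoothness of the outcome. The last step also exploits the smoothness of the densities, without estimating them.

**Proposition 2 (Nonnegative weights).** For all $\alpha,\beta,d$, these weights are $(C\{n^{-1}+n^{-2s/d}\},0)$-balancing.

### Signed weights

For $s<d/2$, define

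$$
\gamma_r=\frac{2sr}{2s+(r-1)d},\qquad 1>\gamma_2>\gamma_3>\cdots\downarrow\frac{2s}d .
$$

These exponents count groups. Squared bias $n^{-\gamma}$ calls for resolution $h=n^{-\gamma/(2s)}$. At that resolution there are about $n(nh^d)^{r-1}$ groups of $r$ records, and this exceeds $n^\gamma$ exactly when $\gamma<\gamma_r$.

Put $k=r-1$. Let $f_{z,h}$ be $f_z$ smoothed at scale $h$, and let $p_z$ be $f_z$ smoothed at a scale slightly above $n^{-1/d}$. For the treated arm we replace $1/e_1=1+f_0/f_1$ by

$$
A=1+\frac{p_0}{p_1}\Big\{1+\frac1k\Big(\frac{f_{0,h}}{p_0}\Big)^k-\frac1k\Big(\frac{f_{1,h}}{p_1}\Big)^k\Big\}. \tag{5}
$$

Each factor is estimated on its own unlabeled fold. The estimate of the last term is then supported on treated records with $k$ other treated records nearby, and it supplies the negative weight. Appendix A.3 adds a correction for quadratic bias whose total absolute weight tends to zero.

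**Proposition 3 (Signed weights).** Let $s<d/2$ and $r\ge2$, and suppose

$$
\alpha\ge\beta\qquad\text{and}\qquad 0<\gamma<\min\{\gamma_r,\ 2(2\alpha+\beta)/d\}. \tag{6}
$$

Then there are $(o(n^{-\gamma}),1/(r-1))$-balancing weights.

When $\alpha\ge\beta$, the minimum in (6) equals $\gamma_r$ for every $r\ge3$. The same holds for $r=2$ if $\beta d\le2s(s+\alpha)$, for example if $\alpha=\beta\ge d/12$.

## 5. Analysis

We first find the best accuracy available without negative weights.

**Theorem 1 (Monotone procedures).** For all $\alpha,\beta>0$ and $d\ge1$, all large $n$, and all $1\le m\le n$,

$$
\inf_{\text{monotone, budget }m}\ \sup_{P\in\mathcal P}\mathrm{MSE}_P\ \asymp\ \frac1m+n^{-2s/d}.
$$

For $s\ge d/2$, monotonicity costs nothing in rate. For $s<d/2$, the next result shows that any polynomial improvement needs a nonvanishing amount of negative weight.

**Theorem 2 (Necessary negative weight).** Let $s<d/2$, $r\ge2$ and $0<\gamma<1$. Allow every record to be labeled.

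(a) If $\gamma>\gamma_{r+1}$, every sequence of estimators with $\sup_{\mathcal P}\mathrm{MSE}_P\le n^{-\gamma}$ satisfies
$$\liminf_n\ \sup_{\mathcal P}\mathrm{Neg}_P\ge\frac1{r-1}.$$

(b) Under (6), there are weighting estimators with $\sup_{\mathcal P}\mathrm{MSE}_P=o(n^{-\gamma})$ and $\sup_{\mathcal P}\mathrm{Neg}_P\le1/(r-1)+o(1)$.

No adaptive design or nonlinear estimator avoids the corresponding label cost.

**Theorem 3 (Exact label cost).** Let $s<d/2$, $r\ge2$ and $m=n^\gamma$ with $0<\gamma<1$.

(a) For every interior $P^\circ$, every $\varepsilon>0$ and every sequence of procedures with budget $m$,
$$\liminf_n\ \sup_{\mathcal P_\varepsilon}m\,\mathrm{MSE}_P\ge V_{P^\circ}(\nu).$$
This holds with $\nu=0$ always, and with $\nu=1/(r-1)$ if $\gamma>\gamma_{r+1}$.

(b) A two-batch procedure satisfies $m\,\mathrm{MSE}_P\le V_P(\nu)+o(1)$ uniformly over $\mathcal P$. This holds with $\nu=0$ if $\gamma<2s/d$, and with $\nu=1/(r-1)$ under (6).

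Since $V_P(\nu)$ is continuous in $P$, the two parts match as $\varepsilon\downarrow0$ whenever they apply with the same $\nu$.

The lower bounds involving $1/(r-1)$ are the linear case of the following statement.

**Proposition 4 (Extrapolation bound).** Let $j,r\ge1$ be integers and put $s_j=\beta+j\alpha$. Let $q$ be a polynomial of degree at most $j$ with $q(0)\ge0$, $q(1)=0$ and $q(2),\dots,q(r)\in[-1,0]$. If

$$
\frac{2s_j(r+1)}{2s_j+rd}<\gamma<1,
$$

then the conclusions of Theorems 2(a) and 3(a) hold with $q(0)$ in place of $1/(r-1)$.

### Insights

**1) How large is the cost?** If $\sigma_0=\sigma_1$, then $V_P(\nu)/V_P(0)=(1+\nu)^2$ for every propensity score. For Lipschitz functions in eight dimensions, $\gamma_r=r/(2r-1)$, and the theorems give the following exact limits.

| Exponent $\gamma$ | Least negative weight for MSE $n^{-\gamma}$ | Risk with $n^\gamma$ labels, divided by (1) |
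|---|---|---|
| below $1/2$ | $0$ | $1$ |
| $(5/9,\,4/7)$ | $1/3$ | $16/9$ |
| $(4/7,\,3/5)$ | $1/2$ | $9/4$ |
| $(3/5,\,2/3)$ | $1$ | $4$ |

Infinitely many further steps accumulate at $1/2$. In this example, monotone procedures cannot beat order $n^{-1/2}$ even with every label.

**2) Does the propensity score matter?** If $e_z$ is known, the weights $1/\{ne_{Z_i}(X_i)\}$ are $(O(1/n),0)$-balancing. Proposition 1 then attains (1) for every $\gamma<1$. So the whole increase in Theorem 3 comes from not knowing a function that does not appear in (1). There is no conflict with Nwankwo et al. (2025), whose theorem assumes a fixed labeling fraction and product rates.

**3) Can the second bound on $\gamma$ in (6) be dropped?** Not in general. Take $\alpha=\beta<d/24$, and apply Proposition 4 with $j=2$, $r=5$ and $q(K)=(K-1)(K-5)/4$. On the nonempty interval $36\alpha/(6\alpha+5d)<\gamma<\gamma_2$, the necessary negative weight is at least $5/4$, which exceeds $1$.

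## 6. Conclusion, limitations, and future work

For $s<d/2$, the oracle annotation variance is attainable at budget exponents below $2s/d$ and unattainable above it. The same exponent is the accuracy limit of monotone estimation. Beyond it, under (6), one number determines both the necessary negative weight and the additional label cost.

Theorem 1 and the lower bounds do not require $\alpha\ge\beta$. For $\gamma>2s/d$, we do not determine the exact constants outside (6) or at the jump points $\gamma_r$. The lower bounds perturb the covariate density, so they need not hold when that density is known. We assume a periodic domain and known smoothness, and we do not model auxiliary text predictions. The results are asymptotic. The signed weights use many folds, and their finite-sample performance is untested.

## Appendix A. Proofs

Constants may depend on $\alpha,\beta,d,L$ and on other quantities declared fixed. They do not depend on $n$ or $m$. Upper bounds are uniform over $\mathcal P$.

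### A.1. Lower bounds

**The prior.** Fix an interior $P^\circ$. Fix smooth functions $\chi,\phi$ with values in $[0,1]$ and compact support in $(0,1)^d$, such that $\int\chi>0$ and $\phi=1$ on the support of $\chi$. We may take $\int\chi$ arbitrarily close to one.

Partition $\mathbb T^d$ into cubes $Q$ of side $h\to0$, with rescaled bumps $\chi_Q,\phi_Q$. A *cell* is a pair $c=(Q,z)$. Put $\delta=c_0h^\alpha$ and $\rho=c_0h^\beta$.

Independently across cells, draw $\xi_c$ uniformly on $[-1,1]$ and a sign $\eta_c\in\{-1,1\}$ with

$$
\mathrm E_\theta[\eta_c\mid\xi_c]=\theta a_cG_c(\xi_c)/\rho .
$$

The constants $a_c\in[0,1]$, the functions $G_c$ and the range of $\theta$ are chosen below, always with $|\theta G_c|\le\rho$. On $Q$, set

$$
\lambda_z=f_z^\circ(1+\delta\xi_c\phi_Q),\qquad \mu_z=\mu_z^\circ+(2z-1)\rho\eta_c\chi_Q. \tag{7}
$$

Let $\Lambda=\int(\lambda_0+\lambda_1)\in[1-\delta,1+\delta]$ and $f_z=\lambda_z/\Lambda$. The perturbations have Hölder norm $O(c_0)$ and vanishing supremum norm. Hence, for a small fixed $c_0$, all these laws eventually lie in $\mathcal P_\varepsilon$.

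Give the procedure a randomly ordered Poisson sample with intensities $2n\lambda_z$. It uses the first $n$ records, and returns zero without labeling if there are fewer. Given $(\xi,\eta)$ and the total count, the records are i.i.d. from the law above. So the budget and negative weight do not increase, and the MSE increases by at most $e^{-cn}$.

Let $\mathcal U$ be the unlabeled Poisson sample and $K_c$ its count in cell $c$. The law of $\mathcal U$ does not depend on $\theta$. Given $\mathcal U$, the signs are independent with means $\theta a_c\bar G_c/\rho$, where

$$
\bar G_c=\frac{\mathrm E_\xi[G_c(\xi)F_c(\delta\xi)]}{\mathrm E_\xi[F_c(\delta\xi)]},\qquad
F_c(u)=e^{-\kappa_cu}\prod_{i\in c}\{1+u\phi_Q(X_i)\},\qquad \kappa_c=2n\!\int\!\phi_Qf_z^\circ .
$$

Call a cell *active* if it contains a record with $\chi_Q(X_i)>0$. Only the signs of active cells affect the labels.

**Lemma 1.**

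(a) We have $\mathrm E_\theta(\tau-\tau^\circ-\theta S)^2\lesssim h^d$, where
$$S=\sum_ca_c\int\chi_Q\big\{f_z^\circ\,\mathrm E[G_c(\xi)(1+\delta\xi)]+f_{1-z}^\circ\,\mathrm E[G_c(\xi)]\big\}.$$

(b) Let $\dot\ell_c$ be the score for $\theta$ of all outcomes in cell $c$, given $\mathcal U$. Then $\partial_\theta\mathrm E_\theta[\bar\tau\mid\mathcal U]=\sum_cd_c$, where
$$d_c=\mathrm E_\theta[\bar\tau\dot\ell_c\mid\mathcal U]=a_c\bar G_c\sum_{i\in c}\chi_Q(X_i)\,\frac12\int_{-1}^1\mathrm E_\theta[\omega_i\mid\mathcal U,\eta_c=v]\,dv.$$
Here $\eta_c=v$ means that $v$ is substituted in (7).

(c) Suppose $\max_c\|\theta G_c\|_\infty=o(\rho)$. The Fisher information about $\theta$ under any sequential annotation rule is at most
$$(1+o(1))\,\mathrm E_\theta\sum_c\ \sum_{i\in c\text{ labeled}}\frac{a_c^2\bar G_c^2\chi_Q(X_i)^2}{\sigma_z^\circ(X_i)^2}.$$

*Proof.* (a) Let $T=\int(\mu_1-\mu_0)(\lambda_0+\lambda_1)$. Expanding (7) gives $\mathrm E_\theta T=\tau^\circ+\theta S$ and $\mathrm E\Lambda=1$. Both $T$ and $\Lambda$ are sums of $h^{-d}$ independent terms of size $O(h^d)$, so their variances are $O(h^d)$. Finally, $|\tau-T|=|\tau(1-\Lambda)|\le|1-\Lambda|$.

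(b) Given $\mathcal U$, the law of the outcomes is a product over cells. Differentiating the factor for $c$ gives the first expression. That derivative also equals
$$\frac{a_c\bar G_c}{2\rho}\big(\mathrm E_\theta[\bar\tau\mid\mathcal U,\eta_c=1]-\mathrm E_\theta[\bar\tau\mid\mathcal U,\eta_c=-1]\big).$$
An expectation over independent Bernoulli variables is multilinear in their means. Differentiating it (the Margulis–Russo formula) gives
$$\partial_v\mathrm E_\theta[\bar\tau\mid\mathcal U,\eta_c=v]=\rho\sum_{i\in c}\chi_Q(X_i)\,\mathrm E_\theta[\omega_i\mid\mathcal U,\eta_c=v].$$
Integrate over $v$.

(c) Condition on $\mathcal U$, the seed and the labels revealed so far. The selection rule cancels from Bayes' formula. The posterior mean of $\eta_c$ is therefore $M=(v_0+v)/(1+v_0v)$, where $v=\theta a_c\bar G_c/\rho=o(1)$ and $v_0\in[-1,1]$ does not depend on $\theta$. Hence $|\partial_\theta M|\le(1+o(1))a_c|\bar G_c|/\rho$.

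The next label is Bernoulli with mean $\mu_z^\circ(X_i)+(2z-1)\rho\chi_Q(X_i)M$. Its conditional information is at most $1+o(1)$ times the stated summand. Successive scores are martingale differences, so their variances add. ∎

**Proof of the lower bound in Theorem 1.** Take $f_z^\circ=\mu_z^\circ=1/2$. In the submodel $\mu_1=1/2+\theta$, $|\theta|\le1/4$, each label has information at most $16/3$. Lemma 3 gives a risk of order at least $1/m$. This suffices when $s\ge d/2$.

Let $s<d/2$. Choose $h\asymp n^{-1/d}$ so that the common value $\kappa$ of the $\kappa_c$ is at most $1/4$. Let $\xi_*$ be the mean of the density on $[-1,1]$ proportional to $e^{-\kappa\delta\xi}(1+\delta\xi)$. Then $\xi_*=\delta(1-\kappa)/3+O(\delta^2)$. Take

$$
a_c=1,\qquad G_c(\xi)=(\xi_*-\xi)/\delta,\qquad 0\le\theta\le\theta_1=\rho\delta/2 .
$$

An active cell has a record with $\phi_Q(X_i)=1$. Its posterior for $\xi_c$ is thus the density above, tilted by a nondecreasing function. Such a tilt cannot lower the mean, so $\bar G_c\le0$. By Lemma 1(b), $\mathrm E_\theta\hat\tau$ is nonincreasing in $\theta$ for every monotone procedure.

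In contrast, $S=(\int\chi)(1-2\kappa)/3+O(\delta)$ is bounded away from zero. By Lemma 1(a),
$$\mathrm E_{\theta_1}\tau-\mathrm E_0\tau\ge\theta_1S-O(h^{d/2})\gtrsim h^s.$$
At one of the two endpoints, $|\mathrm E_\theta(\hat\tau-\tau)|\gtrsim n^{-s/d}$. Squaring proves the bound. ∎

**Lemma 2.** Suppose $nh^d\to0$. Fix $r\ge1$ and a polynomial $p$ of degree at most $j$, where $j\ge1$. There is a function $G$, used in every cell, such that:

(a) $\|G\|_\infty\lesssim\delta^{-j}$, $\mathrm E[G]=p(0)$ and $\mathrm E[G(\xi)(1+\delta\xi)]=p(1)$;

(b) in active cells with $K_c\le r$, $\bar G_c$ is uniformly within $o(1)$ of the convex hull of $p(1),\dots,p(r)$;

(c) $\mathrm E\sum_{c:K_c>r}K_c\bar G_c^2\lesssim n(nh^d)^r$.

*Proof.* Write $p(K)=\sum_{l\le j}b_l\binom Kl$. Let $\psi_0,\dots,\psi_j$ be the polynomials of degree at most $j$ with $\mathrm E[\psi_l(\xi)\xi^{l'}]=\mathbf 1\{l=l'\}$ for $l'\le j$. Put $G=\sum_lb_l\delta^{-l}\psi_l$. Then $\mathrm E[G(\xi)(\delta\xi)^l]$ equals $b_l$ for $l\le j$, and is $O(\delta)$ uniformly over $l>j$. This gives (a).

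Let $\mathrm e_l$ be the $l$th elementary symmetric polynomial in the values $\phi_Q(X_i)$, $i\in c$. The absolute Taylor coefficients of $F_c$ sum to at most $e^{\kappa_c}2^{K_c}$, and $\kappa_c=O(nh^d)$. Therefore
$$\mathrm E_\xi[G(\xi)F_c(\delta\xi)]=\sum_{l\le j}b_l\mathrm e_l+O\big((\delta+\kappa_c)2^{K_c}\big).$$
The denominator of $\bar G_c$ is at least $e^{-\kappa_c}(1-\delta)^{K_c}$, and it is $1+o(1)$ when $K_c\le r$.

The sum $\sum_lb_l\mathrm e_l$ is multilinear in $K_c$ variables from $[0,1]$. In an active cell, one of these variables equals one. At the vertices of the remaining cube, the sum takes the values $p(1),\dots,p(K_c)$. This proves (b).

In every cell, the same bounds give $|\bar G_c|\lesssim3^{K_c}$. Given $\xi_c$, the count is Poisson with mean $O(nh^d)$, so $\mathrm E[K_c9^{K_c};K_c>r]\lesssim(nh^d)^{r+1}$. Summing over the $2h^{-d}$ cells proves (c). ∎

**Proof of Proposition 4.** The hypothesis allows us to choose $b$ with $(r+1-\gamma)/(rd)<b<\gamma/(2s_j)$. Set $h=1/\lceil n^b\rceil$. Then $nh^d\to0$ and $n(nh^d)^r=o(n^\gamma)$. Also $|\theta|\delta^{-j}=o(\rho)$ whenever $|\theta|\le\theta_1:=n^{-\gamma/2}\log n$.

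*Negative weight.* Fix $\zeta>0$. Take $a_c=1$ and apply Lemma 2 to $p=q-\zeta$. Then $S\to(\int\chi)\{q(0)-2\zeta\}$. Jensen's inequality, the assumed MSE and Lemma 1(a) give

$$
\mathrm E_\theta(\bar\tau-\tau^\circ-\theta S)^2\lesssim n^{-\gamma}. \tag{8}
$$

Hence the average of $\partial_\theta\mathrm E_\theta\bar\tau$ over $[0,\theta_1]$ is $S+o(1)$. We bound this derivative using the two expressions in Lemma 1(b).

The combined score of the cells with $K_c>r$ has mean zero. Its variance is $o(n^\gamma)$, by Lemma 2(c) and Lemma 1(c) applied to the rule that labels exactly those cells. By (8) and Cauchy–Schwarz, these cells contribute $o(1)$.

In the other active cells, $\bar G_c\in[-1-2\zeta,0]$ for large $n$. Substituting $\eta_c=v$ multiplies the conditional probability of any outcome vector by at most $(1+C\rho)^r$. These cells therefore contribute at most $(1+2\zeta)(1+C\rho)^r\sup_{\mathcal P}\mathrm{Neg}_P$. Consequently,
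$$(1+2\zeta)\liminf_n\sup_{\mathcal P}\mathrm{Neg}_P\ge\Big(\int\chi\Big)\{q(0)-2\zeta\}.$$
Let $\zeta\downarrow0$ and $\int\chi\uparrow1$.

*Label cost.* Take $a_c=\inf_Q\sigma_z^\circ$ and apply Lemma 2 to $p=1+2q$. Since $|p|\le1$ on $\{1,\dots,r\}$, Lemmas 1(c) and 2 bound the information by
$$(1+o(1))m+O\big(n(nh^d)^r\big)=(1+o(1))m.$$
By continuity of $f_z^\circ$ and $\sigma_z^\circ$, $S\to(\int\chi)V_{P^\circ}(q(0))^{1/2}$.

Lemma 3 on $[-\theta_1,\theta_1]$ bounds the Bayes risk for $\tau^\circ+\theta S$ below by $S^2/\{(1+o(1))m\}$. By Lemma 1(a), changing the target to $\tau$ changes the root mean squared error by $O(h^{d/2})=o(m^{-1/2})$. Let $\int\chi\uparrow1$. ∎

**Proof of Theorems 2(a) and 3(a).** Apply Proposition 4 with $j=1$ and $q(K)=(1-K)/(r-1)$.

For the case $\nu=0$, repeat the label cost argument with $G\equiv1$ and $h\asymp m^{-1/(2s)}$. Then $\bar G_c=1$ in every cell, so Lemma 2 is not needed. We have $\theta_1=o(\rho)$ because $\beta<s$, and $h^d=o(1/m)$ because $2s<d$. ∎

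### A.2. Nonnegative weights

Here and in A.3 we analyze untruncated Poisson samples. Setting the weights to zero when more than $n$ records are needed adds $O(e^{-cn})$ to the left side of (2). It can only decrease the left side of (3).

**Proof of Proposition 2.** Every cube considered has side $t$ with $Nt^d\ge1$. Let $N_Q$ be the number of records in $Q$.

*Step 1: A cube is infeasible with probability at most $Ce^{-cNt^d}$.* Rescale $Q$ to the unit cube. If it is infeasible, Farkas' lemma gives a polynomial $q$ of degree at most $\lceil s\rceil$ such that $q\ge0$ at all arm-$z$ records and $\sum_{X_i\in Q}q(X_i)<0$. Normalize so that $\|q\|_\infty=1$. Its Lipschitz constant is then bounded.

Divide the cube into $M^d$ subcubes, with $M$ a large constant. Outside an event of probability $Ce^{-cNt^d}$, every subcube contains an arm-$z$ record and has a total count within a factor of two of its mean. In that case $q\ge-C/M$ everywhere, so $\max q=1$. It follows that $q\ge1/2$ on subcubes of total volume at least some $c_1>0$ that does not depend on $M$. Thus
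$$\sum_{X_i\in Q}q(X_i)\ge Nt^d\{c_1/(2L)-4LC/M\}>0,$$
a contradiction.

*Step 2: Decompose the imbalance by scale.* For a feasible cube $Q$, run the splitting rule starting at $Q$, and define
$$\mathcal E_Q=\sum_{X_i\in Q,\,Z_i=z}w_i\delta_{X_i}-\frac1N\sum_{X_i\in Q}\delta_{X_i},$$
where $\delta_x$ is a point mass. Put $\mathcal E_Q=0$ if $Q$ is infeasible. Let $\Delta_Q=\mathcal E_Q-\sum_{Q'}\mathcal E_{Q'}$, summing over the children of $Q$. The sum is empty at the finest level.

Then $\mathcal E_{\rm root}=\sum_Q\Delta_Q$. Each $\Delta_Q$ is determined by the relative positions and treatments of the records in $Q$. It annihilates polynomials of degree at most $\lceil s\rceil$, and its total variation satisfies $\|\Delta_Q\|\le4N_Q/N$.

Above the finest level, if all children are feasible, then $Q$ is feasible and $\Delta_Q=0$. At the finest level, $Nt^d<2^d$. Step 1 and Cauchy–Schwarz therefore give, at every level,

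$$
\mathrm E\|\Delta_Q\|^2\lesssim t^{2d}e^{-cNt^d}. \tag{9}
$$

*Step 3: Variance.* Fix the shift and let $\|g\|_{C^\beta}\le1$. Cubes at the same level are independent. By (9), the standard deviation of $\mathcal E_{\rm root}(g)$ is at most
$$C\sum_t\big(t^de^{-cNt^d}\big)^{1/2}\lesssim N^{-1/2},$$
where the sum is over dyadic side lengths.

A final cube is at the finest level or has an infeasible child. Its squared weights sum to at most $(N_Q/N)^2$. Hence $\mathrm E\sum_iw_i^2\lesssim\sum_tt^de^{-cNt^d}\lesssim1/N$. By convexity, both bounds survive averaging over shifts.

*Step 4: Bias.* Let $\Psi_y$ be the expected measure $\mathrm E\Delta_{y+[0,t)^d}$, translated back to $[0,t)^d$. After averaging over shifts, level $t$ contributes the bias
$$t^{-d}\iint g(y+u)\,\Psi_y(du)\,dy.$$

We check that $\Psi_y$ is smooth in $y$. Relative to constant intensity $N$ in each arm, the translated configuration $(u_i,Z_i)$ has likelihood $e^{\ell_y}$, where
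$$\ell_y=\sum_i\log f_{Z_i}(y+u_i)-N\int_{[0,t)^d}\{f(y+u)-2\}\,du.$$
As a function of $y$, $\ell_y$ has $C^\alpha$ norm $O(\Xi)$, where $\Xi=N_Q+Nt^d$.

We may differentiate under the expectation because $e^{C\Xi}$ is integrable. Each derivative of $e^{\ell_y}$ is $e^{\ell_y}$ times a polynomial in the derivatives of $\ell_y$. For the Hölder increment, use $|e^a-e^b|\le(e^a+e^b)|a-b|$. For every $|\varphi|\le1$, this gives
$$\|y\mapsto\Psi_y(\varphi)\|_{C^\alpha}\lesssim\sup_y\mathrm E\big[\|\Delta_{y+[0,t)^d}\|\,\Xi^{\lceil\alpha\rceil}\big]\lesssim t^de^{-c'Nt^d},$$
where the last step uses (9) and Cauchy–Schwarz. By Lemma 4, the total bias is at most $C\sum_tt^se^{-c'Nt^d}\lesssim N^{-s/d}$.

Finally, $N^{-1}\sum_ig(X_i)$ has mean $\int gf$ and variance $O(1/N)$. An infeasible root contributes $O(e^{-cN})$ to the mean squared imbalance. This proves (2). Since the weights are nonnegative, (2) implies (3) with $\nu=0$. ∎

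**Proof of the upper bound in Theorem 1.** The weights satisfy $\mathrm E\sum_iw_i\le2$. Annotate independently with $\pi_i=\min(1,mw_i/2)$, and report $\sum_i(2Z_i-1)w_iR_iY_i/\pi_i$. This procedure is monotone and has budget $m$.

Condition on the covariates, treatments and weights. By (2), the conditional mean has mean squared error $O(n^{-1}+n^{-2s/d})$. The expected conditional variance is at most $\mathrm E\sum_iw_i^2/\pi_i\le\mathrm E\sum_iw_i^2+4/m$. ∎

### A.3. Signed weights

**Proof of Proposition 3.** We construct the treated weights. The control weights follow by exchanging the arms. Fix $\zeta>0$ and put $k=r-1$.

*Step 1: Kernel and bandwidths.* Take a bounded even kernel $K$ on $[-1,1]^d$ with integral one, vanishing moments of orders $1,\dots,\lceil s\rceil$, and $\int|K|\le1+\zeta$. To obtain one, start from the uniform density on $[-a,a]^d$. Subtract an even polynomial on $[-1,1]^d$ that has integral zero and the same moments of those orders. That polynomial is $O(a)$ as $a\downarrow0$.

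Write $K_t=t^{-d}K(\cdot/t)$ and $f_{z,t}=K_t*f_z$. Taylor's theorem gives $\|K_t*g-g\|_\infty\lesssim t^a\|g\|_{C^a}$ for $a\le s$. Set
$$H=n^{-(1-\upsilon)/d},\qquad h=\min\{H,n^{-\gamma/(2s)-\upsilon}\},\qquad p_z=f_{z,H},\qquad\Gamma_t=1+\frac1{nt^d}.$$
By (6), for small enough $\upsilon>0$ there is $\upsilon'>0$ such that

$$
h^{2s}+H^{2(2\alpha+\beta)}+\Gamma_h^k/n\lesssim n^{-\gamma-\upsilon'}. \tag{10}
$$

*Step 2: Estimating products.* Use a fixed number of independent Poisson folds, each of mean $N\asymp n$, with total mean $n/2$. On one fold, define
$$\hat f_{z,t}(x)=N^{-1}\sum_{i:Z_i=z}K_t(x-X_i).$$
This is unbiased for $f_{z,t}(x)$ and has variance $O(1/(nt^d))$. For $t\le H$, it also satisfies $\mathrm E|\hat f_{z,t}(x)|\le(1+\zeta)f_z(x)+o(1)$.

To estimate $1/p_z$, let $\tilde p=\max\{\hat f_{z,H},1/(2L)\}$ and fix an integer $M\ge2/\upsilon$. Using further independent folds, put
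$$\hat\iota_z=\frac1{\tilde p}\sum_{l=0}^{M-1}\ \prod_{a=1}^l\Big(1-\frac{\hat f^{(a)}_{z,H}}{\tilde p}\Big).$$
Its conditional mean given $\tilde p$ is $p_z^{-1}\{1-(1-p_z/\tilde p)^M\}$. Since $nH^d\ge1$, Poisson moment bounds give $\mathrm E|\hat f_{z,H}-p_z|^l\lesssim(nH^d)^{-l/2}$ for each fixed $l$. So $\hat\iota_z$ has bias $O(1/n)$ and variance $O(1/(nH^d))$.

For a polynomial in $p_z$, $1/p_z$ and $f_{z,t}$, a hat denotes the following estimate: expand it into monomials, and estimate every factor from separate folds. The bias is uniformly $O(1/n)$. If each monomial of $F$ has at most $b\ge1$ factors at scale $t\le H$, then

$$
\sup_x\mathrm E\hat F(x)^2\lesssim\Gamma_t^b,\qquad \mathrm{Var}\Big(\int\varphi\hat F\Big)\lesssim\|\varphi\|_2^2\,\Gamma_t^{b-1}/n. \tag{11}
$$

It suffices to check (11) for a monomial. The first bound follows from independence. For the second, expand the covariance at $x,x'$ over nonempty sets of factors. Each chosen factor contributes its covariance, and the others contribute bounded means. A factor at scale $t'$ has covariance $O(1/(nt'^d))$, which vanishes when $\|x-x'\|_\infty>2t'$. Thus $\int|\mathrm{Cov}(\hat F(x),\hat F(x'))|\,dx'\lesssim\Gamma_t^{b-1}/n$, and the Schur test applies.

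*Step 3: The weights.* Let $u_{z,t}=f_{z,t}/p_z-1$, which is $O(H^\alpha)$ for $t\le H$. Define
$$D_t=p_0\Big\{u_{0,t}u_{1,t}+\frac{k-1}2u_{0,t}^2-\frac{k+1}2u_{1,t}^2\Big\}.$$
Expanding (5) gives

$$
f_{1,h}(A-1)=f_{0,h}+D_h+O(H^{3\alpha}). \tag{12}
$$

We remove $D_h$ one scale at a time. Let $t_l=2^lH$ for $0\le l\le\ell$, where $t_\ell\in(1/8,1/4]$, and let $h_l=\max(h,2^{-l}H)$. Put $J_l=K_{t_l}-K_{t_{l+1}}$ for $l<\ell$ and $J_\ell=K_{t_\ell}$. Then $\sum_lJ_l=K_H$, $\|J_l\|_1\lesssim1$ and $\|J_l\|_2^2\lesssim t_l^{-d}$. Define
$$\tilde D=\sum_lJ_l*\hat D_{h_l},\qquad W=\hat A-\hat\iota_1\tilde D .$$
The same folds serve every $l$, and the outer factor $\hat\iota_1$ uses new folds.

On one further fold, give each treated record the weight $w_i=W(X_i)/N$. All other treated records get weight zero. Given $W$, the sum $\sum_{Z_i=1}w_ig(X_i)$ has mean $\int gf_1W$ and variance $N^{-1}\int g^2f_1W^2$.

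*Step 4: Bias.* Let $\|g\|_{C^\beta}\le1$. Because $\alpha\ge\beta$, the function $g(A-1)$ is bounded in $C^\beta$. By (13) in Lemma 4, both $\int g(A-1)(f_1-f_{1,h})$ and $\int g(f_0-f_{0,h})$ are $O(h^s)$. With (12), this gives
$$\int g(f_1A-f)=\int gD_h+O(h^s+H^{3\alpha}).$$

Next, $|\mathrm E\tilde D|\lesssim H^{2\alpha}\log n$ and $f_1\mathrm E\hat\iota_1=1+O(H^\alpha)$. Up to an error $O((H^{3\alpha}+n^{-1})\log n)$, the difference $\int gf_1\mathrm E[\hat\iota_1\tilde D]-\int gD_h$ therefore equals
$$\sum_l\int(J_l*g)(D_{h_l}-D_h)+\int(K_H*g-g)D_h .$$
Here $|J_l*g|\lesssim(2^lH)^\beta$ and $|D_{h_l}-D_h|\lesssim H^\alpha(2^{-l}H)^\alpha$; the latter difference is zero when $h_l=h$. Since $\alpha\ge\beta$, every term is $O(H^{2\alpha+\beta})$. By (10),
$$\Big|\int g(f_1\mathrm EW-f)\Big|\lesssim h^s+(H^{2\alpha+\beta}+n^{-1})\log n=o(n^{-\gamma/2}).$$

*Step 5: Variance.* Since $t_lh_l\ge H^2$, (11) gives
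$$\mathrm{Var}\{(J_l*\hat D_{h_l})(x)\}\lesssim\frac{\Gamma_{h_l}}{nt_l^d}\lesssim\frac1{nH^d}.$$
There are $O(\log n)$ levels, so $\sup_x\mathrm E\{\hat\iota_1(x)\tilde D(x)\}^2=o(1)$. It follows that $\sup_x\mathrm EW(x)^2\lesssim\Gamma_h^k$.

By (11), $\mathrm{Var}(\int gf_1\hat A)\lesssim\Gamma_h^{k-1}/n$. For the correction, condition on $\hat\iota_1$ and move each $J_l$ onto the test function. Then (11) bounds the expected conditional variance by $C\Gamma_h(\log n)^2/n$, and the variance of the conditional mean by $C/n$. Together with Step 4 and (10), this proves (2) with $b_n=o(n^{-\gamma})$.

*Step 6: Absolute weight.* The correction contributes $o(1)$ to $\mathrm E|W(x)|$. The estimates of $p_z$ and $1/p_z$ converge in mean square to $f_z$ and $1/f_z$, uniformly in $x$. Taking absolute values of the four terms in (5) and using independence gives
$$f_1\,\mathrm E|W|\le f_1+f_0+\frac2k(1+\zeta)^kf_0+o(1).$$
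This is (3) with $\nu=(1+\zeta)^k/k$. It holds for every fixed $\zeta$, so letting $\zeta\to0$ slowly enough proves the proposition. ∎

**Proof of Theorem 2(b).** Use $\hat\tau=\sum_i(2Z_i-1)w_iY_i$ with these weights. Its MSE is $o(n^{-\gamma})$ by (2). Taking $g=1$ in (2) and (3) gives $\mathrm E\sum_iw_i=2+o(1)$ and $\mathrm E\sum_i|w_i|\le2+2/k+o(1)$. The expected negative part is half their difference. Averaging over the seed cannot increase it. ∎

### A.4. Annotation analysis

**Proof of Proposition 1 and Theorem 3(b).** Fix $\zeta$ and let $g_z=\mu_z-\hat\mu_z$. Histograms with about $m^{1/4}$ cells are uniformly consistent in $L^2$. Projection onto a closed convex set containing the truth does not increase the error. Hence $\mathrm E\|g_z\|_2^2\to0$ and $\mathrm E|\hat T-T_\zeta|\to0$, where
$$T_\zeta=\sum_z\int(\sigma_z^2+\zeta)^{1/2}(f+2\nu f_{1-z}).$$
Also, $\hat T$ is bounded above and away from zero. The functions $g_z$, $\hat\sigma_z$ and $(\sigma_z^2+g_z^2)/\hat\sigma_z$ are bounded in $C^\beta$. We may therefore apply (2) and (3) to them conditionally on batch 1.

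By (3), the expected number of labels is at most $\sqrt m+(1-\zeta+o(1))m$, which is at most $m$ for large $n$.

Condition on batch 1, all covariates and treatments, and the weights. By (2), the conditional mean of $\hat\tau$ has mean squared error $O(1/n)+o(1/m)=o(1/m)$. The conditional variance is at most
$$\sum_iw_i^2+\frac{\hat T}{(1-\zeta)m}\sum_i|w_i|\,\frac{\sigma_{Z_i}^2+g_{Z_i}^2}{\hat\sigma_{Z_i}}(X_i).$$
Taking expectations with (2) and (3) gives $m\,\mathrm{MSE}_P\le T_\zeta^2/(1-\zeta)+o(1)$. As $\zeta\downarrow0$, $T_\zeta^2\to V_P(\nu)$ uniformly over $\mathcal P$. This proves Proposition 1.

Theorem 3(b) follows by using the weights of Propositions 2 and 3. ∎

## Appendix B. Additional lemmas

The first lemma is the van Trees inequality with a cosine-squared prior; see Gill and Levit (1995).

**Lemma 3.** Suppose a model has a positive likelihood, continuously differentiable in $\theta\in[-a,a]$, with mean-zero score and Fisher information at most $I$. Under the prior density $a^{-1}\cos^2(\pi\theta/2a)$, every estimator of $\tau^\circ+\theta S$ has Bayes mean squared error at least $S^2/(I+\pi^2/a^2)$.

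The second lemma shows that the two smoothness indices add after averaging over translations.

**Lemma 4.** Let $t\le1$. For $y\in\mathbb T^d$, let $\Psi_y$ be a signed measure on $[-t,t]^d$ that annihilates polynomials of degree at most $\lceil s\rceil$. Suppose $\|y\mapsto\Psi_y(\varphi)\|_{C^\alpha}\le M$ whenever $|\varphi|\le1$. Then
$$\Big|\iint g(y+u)\,\Psi_y(du)\,dy\Big|\lesssim Mt^s\|g\|_{C^\beta}.$$
In particular, for the kernel of Appendix A.3 and any $F\in C^\alpha$,

$$
\Big|\int g\,(F-K_t*F)\Big|\lesssim t^s\|g\|_{C^\beta}\|F\|_{C^\alpha}. \tag{13}
$$

*Proof.* Let $\Pi_j$, $j\ge0$, be the usual smooth Littlewood–Paley operators on the torus. Put $\tilde\Pi_j=\Pi_{j-1}+\Pi_j+\Pi_{j+1}$, with $\Pi_{-1}=0$. These are self-adjoint convolutions satisfying $\sum_j\Pi_j=\mathrm{Id}$, $\tilde\Pi_j\Pi_j=\Pi_j$ and $\|\Pi_jF\|_\infty\lesssim2^{-ja}\|F\|_{C^a}$.

Take $\|g\|_{C^\beta}=1$. Moving $\tilde\Pi_j$ onto $\Psi$ in the variable $y$, the double integral becomes
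$$\sum_j\iint(\Pi_jg)(y+u)\,(\tilde\Pi_j\Psi)_y(du)\,dy.$$
The measure $(\tilde\Pi_j\Psi)_y$ annihilates the same polynomials and has total variation $O(M2^{-j\alpha})$.

By Bernstein's inequality and Taylor's theorem, on $[-t,t]^d$ the function $(\Pi_jg)(y+\cdot)$ is within $C2^{-j\beta}\min\{1,(2^jt)^{\lceil s\rceil+1}\}$ of such a polynomial. The sum is therefore at most
$$CM\sum_j2^{-js}\min\{1,(2^jt)^{\lceil s\rceil+1}\}\lesssim Mt^s.$$
For (13), take $\Psi_y(du)=F(y)\{\delta_0(du)-K_t(u)\,du\}$. ∎
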